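# Competing News and Policy-making: Two Opposed Outlets Suffice under Monotone Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can competition between biased media outlets do the job of heavy penalties for false reporting? Two candidates commit to policies. Outlets then observe the candidates' relative quality and report it simultaneously, at a cost that is continuous and strictly increasing in the size of the lie. I consider equilibria in which the ballot is a deterministic, monotone function of the reports. With two outlets on opposite sides of the voter, in every such equilibrium she votes as if she knew the quality, and both candidates propose her ideal policy. This holds however small and unequal the costs are. In a uniform-quadratic specification, no other market of biased outlets offers this guarantee, and in particular a third outlet destroys it. The first result implies that the partially informative "adversarial equilibria" used in the literature do not exist in the environments studied here. It survives random tie-breaking, but fails if the voter may randomize on an open set of reports.

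## 1 Introduction

Democracies have two remedies for a partisan press. They can punish false statements, or they can make sure that each partisan faces a rival. The United States Supreme Court endorsed the second in *Associated Press v. United States* (1945), reading the First Amendment as resting on the assumption that

> the widest possible dissemination of information from diverse and antagonistic sources is essential to the welfare of the public.

Vaccari (2021) studies the first remedy. In his model a single outlet can lie about the candidates' quality at a cost, and candidates adjust their platforms to win its support. When lying is cheap, both adopt the outlet's ideal policy. No finite penalty removes the distortion, and an incumbent who sets the penalty chooses one that minimizes the voter's welfare. He leaves open what happens to policies when outlets compete.

I answer this question for equilibria with *monotone voting*. This means that the ballot is a deterministic function of the reports, and that a report more favorable to a candidate never costs him the election. Outlets know the quality and may randomize in any way.

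With two outlets biased in opposite directions, the voter elects the right candidate in every such equilibrium, after every pair of platforms (Theorem 1). The outlets may differ in their biases, stakes and lying costs. The costs can be arbitrarily small and need not be convex or smooth. Since media support is then worthless, both candidates propose the voter's ideal policy (Theorem 2). One rival achieves what no finite penalty achieves in Vaccari's monopoly equilibrium.

The guarantee is special to this market. In the uniform-quadratic specification, with any number of biased outlets, the voter obtains her complete-information welfare in every equilibrium if and only if there are exactly two outlets and they are opposed (Theorem 3). When lying is cheap, a third outlet can leave her worse off than complete capture by the least biased outlet would.

Theorem 1 contradicts the accepted solution of the two-sender game. Vaccari (2023) states that this game always has an essentially unique *adversarial equilibrium*, in which senders mix, the receiver follows a monotone rule, and she sometimes errs. Sanesi and Vaccari (2026) base their comparison of competition and monopoly on it. Under my assumptions no such equilibrium exists. Section 4.1 shows the problem in an example that can be checked by hand: whenever the reports conflict, the proposed rule is wrong more often than it is right.

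The intuition comes from all-pay contests. An outlet that mixes must keep its rival indifferent, so its behavior reflects the rival's costs. The better the incumbent is, the more it costs to disparage him, and the more often his supporter settles for a modest claim. A modest claim in the incumbent's favor is therefore good news about him, and a modest claim against him is bad news. A monotone rule that sustains a contest makes modest claims lose to bold ones, so the voter would not follow it. With three outlets, two allies can mix to keep *each other* indifferent, and the argument breaks down.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 solves the duopoly, Section 5 turns to regulation and market structure, and Section 6 discusses the limits of the results. Section 7 concludes. All proofs are in the appendices.

## 2 Related Literature

The paper belongs to the literature on how endorsements shape platforms. Chakraborty and Ghosh (2016) and Chakraborty, Ghosh and Roy (2020) show that cheap talk by a biased expert draws candidates toward the expert's preferred policy. Vaccari (2021) adds lying costs, in the tradition of Kartik (2009); see also Hodler, Loertscher and Rohner (2014). I take the electoral model from Vaccari (2021) and allow any number of outlets.

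Whether rivalry produces truth is a long-standing question in media economics (Gentzkow and Shapiro, 2008). When lying is impossible, opposed parties lead a decision maker to her full-information choice (Milgrom and Roberts, 1986). When lying is free, a second sender can help (Krishna and Morgan, 2001; Battaglini, 2002), but babbling remains an equilibrium. For a binary decision and a monotone rule, Theorem 1 extends the Milgrom–Roberts conclusion from infinite lying costs to arbitrarily small ones.

The closest work is Vaccari (2023), who studies my communication subgame with two senders, monotone beliefs and deterministic tie-breaking. He constructs the efficient equilibrium that I use for existence. He also shows that senders lie only in the direction they favor and that pure-strategy equilibria are efficient (Lemmas 1 and 2 of the arXiv version). The new content of Theorem 1 concerns mixed strategies, where my conclusion is the opposite of his. Sanesi and Vaccari (2026), relying on his characterization, find that a rival benefits the receiver in symmetric environments or when the rival's lying costs are high. Vaccari (2026) obtains efficiency with a sequential protocol. Here reports are simultaneous and the alternatives are chosen by candidates.

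Two tools are borrowed. Lemma A.3 adapts the indifference arguments for all-pay contests (Baye, Kovenock and de Vries, 1996; Siegel, 2009), which Vaccari (2023) also uses, to an arbitrary monotone rule. The mixing between allies in Theorem 3 is a volunteer's dilemma (Diekmann, 1985).

## 3 The Model

The players are a voter $v$, an incumbent $i$, a challenger $c$, and outlets $j=1,\dots,N$. The incumbent publicly commits to a policy $q_i\in\mathbb R$, after which the challenger commits to $q_c\in\mathbb R$. All outlets then observe a state $\theta$ and simultaneously send reports $r_j\in\mathbb R$. The voter sees $q=(q_i,q_c)$ and the reports, and elects a candidate. The *communication subgame* is the part of the game that follows $q$.

**The State.** The state is the incumbent's quality relative to the challenger's. Its support is an interval $\Theta$, possibly unbounded, with $0$ in its interior. It has a finite mean and a density $f$ that is continuous and positive on the interior of $\Theta$.

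**Payoffs.** Candidates maximize their probability of winning. The voter has ideal policy $\varphi_v$. She receives $\theta-\gamma(\varphi_v-q_i)^2$ from electing $i$ and $-\gamma(\varphi_v-q_c)^2$ from electing $c$, where $\gamma>0$. Outlet $j$ has ideal policy $\varphi_j$. Each $j\in\{v,1,\dots,N\}$ prefers the incumbent when $\theta$ exceeds the threshold
$$\tau_j(q)=\gamma(\varphi_j-q_i)^2-\gamma(\varphi_j-q_c)^2,$$
and the challenger otherwise. Thus
$$\tau_j(q)-\tau_v(q)=2\gamma(\varphi_j-\varphi_v)(q_c-q_i).\tag{1}$$
Outlet $j$ receives
$$\xi_j\big(\theta-\tau_j(q)\big)\,\mathbf 1\{\text{its preferred candidate wins}\}-k_jC_j(|r_j-\theta|).$$
Here $k_j>0$, and $C_j$ is continuous, strictly increasing and unbounded, with $C_j(0)=0$. The stake $\xi_j(\cdot)$ is continuous, positive except possibly at zero, and weakly increasing as its argument moves away from zero in either direction. This covers a fixed prize as well as the ideological stake $|\theta-\tau_j(q)|$.

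**Markets.** An *opposed duopoly* is a market with exactly two outlets, whose ideal policies lie strictly on opposite sides of $\varphi_v$.

**Strategies and Equilibrium.** Strategies are Borel measurable, and outlets randomize independently given $\theta$ and $q$.

**Definition 1 (Monotone voting).** Voting is *monotone* if, given $q$, the ballot is a deterministic function of the reports, and raising a report never changes the ballot from $i$ to $c$.

An *equilibrium* is a perfect Bayesian equilibrium with monotone voting after every $q$. Beliefs off the path are otherwise unrestricted. The monopoly equilibrium of Vaccari (2021) is of this kind. An equilibrium of a communication subgame is *efficient* if, with probability one, the voter elects the candidate she would elect knowing $\theta$. The term refers only to her decision, since outlets may still spend resources on lies.

## 4 Equilibrium

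### 4.1 The Communication Subgame

Every subgame has an efficient equilibrium, in any market (Lemma A.1). The voter listens to a single outlet and demands a report so strong that the outlet is willing to send it only when she agrees with its choice. With a monopolist there are also equilibria in which she is persuaded. The main result is that an opposed rival eliminates all of them.

**Theorem 1.** *Let $N=2$, and let $\tau_v(q)$ lie weakly between $\tau_1(q)$ and $\tau_2(q)$. For all $k_1,k_2>0$, the communication subgame has an equilibrium with monotone voting, and every such equilibrium is efficient.*

An example shows what goes wrong with the natural candidate for an inefficient equilibrium. Measure the state and the reports from $\tau_v(q)$, and call the state $t$. Outlet $A$ leans toward the incumbent and reports $r$. Outlet $B$ leans toward the challenger and reports $s$. Suppose that the prior is symmetric, both stakes equal one, a lie costs its size, and the outlets disagree on $[-1/2,1/2]$. Let the voter follow the more extreme report, electing $i$ when $r+s\ge0$. This is the rule that Vaccari (2023) obtains for symmetric environments.

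In a state $t\in(0,1/2)$ the outlets play an all-pay auction in which $A$ has a head start. Each tells the truth with probability $2t$. Otherwise $A$ draws $r$ uniformly from $(t,1-t)$, and $B$ draws $-s$ uniformly from the same interval. Outlet $A$ earns $2t$ and outlet $B$ earns zero from every report it uses, and neither can do better. Negative states are symmetric, and both outlets are truthful when $|t|\ge1/2$.

For $t\in(0,1/2)$, the reports have opposite signs exactly when $B$ lies. Conditional on this event, $B$ wins with probability
$$2t+\tfrac12(1-2t)=\tfrac12+t.$$
So in every nonzero state in which reports of opposite signs occur, the voter's rule gives the wrong answer to them more than half of the time. She would gain by reversing her ballot after all such reports. The outlets are playing best replies, but she is not.

In general the boundary between the voter's two decisions may be asymmetric, and may have jumps and flat parts. The proof first shows that, in an inefficient equilibrium, the boundary must pass through the origin and be strictly decreasing near it. It then compares two events: a modest claim by $A$ meets a bold claim by $B$, and the reverse. The voter must elect the challenger after the first and the incumbent after the second. Bayes' rule allows both only if $A$'s lying cost stays bounded away from zero as the lie vanishes, which contradicts continuity.

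**Corollary 1.** *Under the assumptions of Theorem 1, there is no perfect Bayesian equilibrium of the subgame in which the voter's posterior mean is weakly increasing in both reports, she elects $i$ when indifferent, and she errs with positive probability.*

The first two properties make voting monotone, so the corollary is immediate. The adversarial equilibria of Vaccari (2023), called direct equilibria in the arXiv version and restated in Sanesi and Vaccari (2026, Proposition 1), have all three properties. Their existence claim therefore fails for all primitives common to their model and mine. These include linear payoffs with quadratic costs and any continuous positive density on $\mathbb R$ with a finite mean.

### 4.2 The Policy-making Stage

By (1), in an opposed duopoly the voter's threshold lies between the outlets' thresholds after every pair of proposals. Theorem 1 therefore determines the election both on and off the equilibrium path. Let $\hat W=\mathbb E[\max\{\theta,0\}]$ be the voter's complete-information welfare.

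**Theorem 2.** *In an opposed duopoly, for all $k_1,k_2>0$, an equilibrium with monotone voting exists. In every such equilibrium both candidates propose $\varphi_v$, the candidate of higher quality wins with probability one, and the voter's welfare is $\hat W$. The same is true if proposals are simultaneous.*

In Vaccari's monopoly equilibrium, a candidate who moves slightly from $\varphi_v$ toward the outlet suffers a second-order loss with the voter and makes a first-order gain through persuasion. A rival outlet removes the gain and leaves the loss. The two outlets need not be balanced. A slightly biased outlet that can lie almost freely neutralizes an extreme one, and conversely.

## 5 Welfare and Regulation

### 5.1 Misreporting Costs

In an opposed duopoly, neither the voter's welfare nor the candidates' chances depend on $(k_1,k_2)$. A stricter law against false reporting brings the voter no benefit. The motive for manipulating the law that Vaccari (2021) identifies also disappears, because the challenger gains nothing from moving second.

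It does matter that lying has some cost. If $k_1=k_2=0$, uninformative reports and a constant ballot form an equilibrium of every subgame.

### 5.2 Market Structure

The next result asks which markets guarantee the outcome of Theorem 2. Let $d=\min_j|\varphi_j-\varphi_v|$ be the smallest bias among the outlets. In the *uniform-quadratic specification*, stakes are constants $\xi_j>0$, costs are $k_j(r_j-\theta)^2$, and $\theta$ is uniform on $[-\phi,\phi]$ with $\phi\ge6\gamma d^2$. Apart from the larger bound on $\phi$, these are the assumptions of Vaccari (2021).

**Theorem 3.** *Consider the uniform-quadratic specification with $N\ge1$ outlets, $d>0$, and any $k_1,\dots,k_N>0$. The voter obtains $\hat W$ in every equilibrium with monotone voting if and only if the market is an opposed duopoly.*

*Every other market has such an equilibrium in which neither candidate proposes $\varphi_v$. If $\max_jk_j/\xi_j$ is small enough, it has one in which the voter's welfare is below $\hat W-\gamma d^2$.*

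The value $\hat W-\gamma d^2$ is what the voter receives in Vaccari (2021) when the least biased outlet is a monopolist and captures both candidates.

With three or more outlets, two must be on the same side. Suppose the voter elects their candidate only if both speak in his favor and at least one does so boldly. Each ally would like the other to pay for the bold claim, so both mix. A bold claim is cheaper when it is closer to the truth, and indifference then requires the ally to make it more often in those states. Bold claims are now good news, which is consistent with monotone voting. Meanwhile the opposing outlets win whenever both allies hold back. They therefore keep lying, and no report reveals the state.

Theorem 3 is a statement about guarantees. Every market also has an equilibrium that gives the voter $\hat W$. The bad equilibria constructed in the proof use inefficient communication after some proposals and efficient communication after the others.

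## 6 Discussion and Extensions

**Random Ballots.** Suppose that the voter elects $i$ with a probability $p(r_1,r_2)$ that is weakly increasing in both reports.

**Proposition 1.** *Theorems 1 and 2 remain true for such rules if, after every $q$, the set $\{0<p<1\}$ has empty interior. Without this restriction, Theorem 1 fails in the uniform-quadratic specification.*

So random tie-breaking along the boundary between her two decisions changes nothing. With a monotone rule, inefficiency requires her to be exactly indifferent, and to randomize, over an open set of reports.

**Equilibrium Selection.** Vaccari (2023) shows that efficient equilibria fail two refinements: unprejudiced beliefs (Bagwell and Ramey, 1991) and robustness to noise (Battaglini, 2002). I do not claim that they pass these tests. Theorem 1 shows that, under monotone voting, there is no inefficient equilibrium for a refinement to select. A theory of persuasion in this duopoly must give up monotonicity or allow randomization on an open set. I do not characterize those equilibria.

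**Policy Preferences.** The proof of Theorem 2 uses only that $\tau_v(q)$ always lies between the outlets' thresholds and that the voter has a unique ideal policy. It applies, for example, to quadratic preferences on $\mathbb R^n$ when $\varphi_v$ lies on the segment joining $\varphi_1$ and $\varphi_2$.

**Information Structure.** The proof relies on both outlets observing the same state. It says nothing about exclusive stories, for which the monopoly analysis remains the relevant one.

## 7 Conclusion

When two opposed outlets know the same facts and voting is monotone, any continuous and increasing cost of lying is enough for informed voting and for convergence to the voter's ideal policy. The size of the penalty is then irrelevant to the voter. In the uniform-quadratic specification, no other market of biased outlets gives this guarantee. A natural next question is how much of it survives when the outlets observe different signals.

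## A Appendix

### A.1 The Communication Subgame

Fix $q$, and measure states, reports and thresholds from $\tau_v(q)$. Write $t$ for the state, and keep $f$ and $\Theta$ for its density and support. If $0$ is not interior to $\Theta$, the voter knows whom she prefers. Every equilibrium is then efficient, and a constant ballot with truthful reports is one. Assume from now on that $0$ is interior.

*Reflection* means changing the signs of states, reports and thresholds, and exchanging the candidates. It preserves the assumptions of the subgame, apart from the convention for an outlet exactly at its threshold, which plays no role below.

**Lemma A.1.** *For every $N\ge1$, the subgame has an efficient equilibrium.*

*Proof.* By reflection, suppose $\tau_1\le0$. Define $\bar r\ge0$ by $k_1C_1(\bar r)=\xi_1(-\tau_1)$. The voter elects $i$ if and only if $r_1\ge\bar r$. Outlet 1 reports $\max\{t,\bar r\}$ when $t>0$, the truth when $t<0$, and any best reply when $t=0$. All other outlets are truthful, which is optimal because they are ignored.

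For $t>0$, reaching $\bar r$ costs outlet 1 at most $\xi_1(-\tau_1)\le\xi_1(t-\tau_1)$. For $\tau_1<t<0$, it costs more than $\xi_1(-\tau_1)\ge\xi_1(t-\tau_1)$. In the remaining negative states the outlet prefers $c$, who wins. The ballot is correct on the path, and beliefs off the path can be chosen to support it. ∎

Now let $N=2$, and name the outlets $A$ and $B$ so that $\tau_A\le0\le\tau_B$. Their reports are $r$ and $s$, with distributions $\mu_t$ and $\nu_t$ in state $t$. Let $P_t=\mu_t\otimes\nu_t$. Let $\mathcal I$ be the set of pairs $(r,s)$ that elect $i$; it is closed under raising either coordinate. The outlets disagree on $T=(\tau_A,\tau_B)\cap\operatorname{int}\Theta$.

Every equilibrium has the following properties.

**(D)** An outlet never reports below $t$ when $t$ is above its threshold, and never above $t$ when $t$ is below it. The truth would be cheaper and at least as effective. In particular, $r\ge t$ when $t>0$, and $s\le t$ when $t<0$.

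**(V)** For a Borel set $Q$ of report pairs, $\int tf(t)P_t(Q)\,dt$ is nonnegative if $Q\subseteq\mathcal I$ and nonpositive if $Q\cap\mathcal I=\varnothing$. Otherwise the voter would gain by reversing her ballot on $Q$.

**(R)** If $P_t(Q)=0$ for almost every $t<0$, then $P_t(Q\setminus\mathcal I)=0$ for almost every $t$. If $P_t(Q)=0$ for almost every $t>0$, then $P_t(Q\cap\mathcal I)=0$ for almost every $t$. Both statements follow from (V).

The proof of efficiency uses only (D), (V), and the outlets' optimality in states $t\in T$. Define the sets of states in which the voter may err:
$$E^+=\{t>0:P_t(\mathcal I)<1\},\qquad E^-=\{t<0:P_t(\mathcal I)>0\}.$$

**Lemma A.2.** *Up to null sets, $E^+$ and $E^-$ are contained in $T$. If one of them is null, so is the other.*

*Proof.* By (D) and (R), $i$ is elected almost surely when $s\ge0$, and hence in almost every state above $\tau_B$. Likewise $c$ is elected in almost every state below $\tau_A$.

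Suppose $E^-$ is null. In almost every negative state, $A$ either prefers $c$, or loses for sure and is therefore truthful. In both cases $r<0$. By (R), $i$ is elected almost surely when $r>0$, so $E^+$ is null by (D). The converse follows by reflection. ∎

For $t\in T$, write the costs per unit of stake as
$$\alpha(r,t)=\frac{k_AC_A((r-t)^+)}{\xi_A(t-\tau_A)},\qquad \beta(s,t)=\frac{k_BC_B((t-s)^+)}{\xi_B(t-\tau_B)},$$
extended to infinite $r$ and $s$ by taking limits. Note that $\alpha$ is weakly decreasing in $t$. Let $U_A(t)$ and $U_B(t)$ be the equilibrium payoffs per unit of stake. They are nonnegative because the truth is free, and their sum is at most one.

Describe the boundary of $\mathcal I$ by the weakly decreasing functions
$$S(r)=\inf\{s:(r,s)\in\mathcal I\},\qquad R(s)=\inf\{r:(r,s)\in\mathcal I\},$$
with values in $[-\infty,\infty]$. The pair $(r,s)$ elects $i$ if $s>S(r)$ or $r>R(s)$. It elects $c$ if $s<S(r)$ or $r<R(s)$.

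**Lemma A.3.** *For every $t\in T$, $x\ge t$ and $y\le t$,*
$$\mu_t(r\le x)=\min\{1,\;U_B(t)+\beta(S(x),t)\},\tag{2}$$
$$\nu_t(s\ge y)=\min\{1,\;U_A(t)+\alpha(R(y),t)\}.\tag{3}$$

*Proof.* Let $m=\mu_t(r\le x)$. For any $s<S(x)$, the report $\min\{s,t\}$ defeats every $r\le x$ at cost $\beta(s,t)$. Letting $s\uparrow S(x)$ gives $m\le U_B+\beta(S(x),t)$. This bound is trivial when $S(x)=-\infty$. It proves (2) if $m=1$.

Suppose $m<1$, and let $\epsilon>0$. Outlet $A$ has a best reply $r'>x$ with $\mu_t((x,r'))<\epsilon$. To find one, take the lowest point in the support of the restriction of $\mu_t$ to $(x,\infty)$ if it is an atom of that restriction, and otherwise a best reply slightly above it.

The report $x$ is strictly cheaper than $r'$. So the set of $s$ with $(r',s)\in\mathcal I$ and $(x,s)\notin\mathcal I$ has positive $\nu_t$-measure, and it contains a best reply of $B$. That reply satisfies $s\le S(x)$ and defeats only reports below $r'$. Hence $U_B\le m+\epsilon-\beta(S(x),t)$. Letting $\epsilon\to0$ proves (2), and (3) is its reflection. ∎

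**Proof of Theorem 1.** Existence is Lemma A.1. Suppose an equilibrium is inefficient. By Lemma A.2, both $E^+$ and $E^-$ have positive measure, and $T$ is an open interval containing $0$.

By monotonicity, either $(t,t)\in\mathcal I$ for all $t>0$, or $(t,t)\notin\mathcal I$ for all $t<0$. By reflection, assume the former. Then $S(x)\le0$ for all $x>0$.

*Step 1. If $0<x_1<x_2$ and $S(x_1)=S(x_2)$, then $E^+\cap(x_1,x_2]$ is null.*

Let $Q=(x_1,x_2]\times\mathbb R$. By (2) and (D), $P_t(Q)=0$ for almost every $t<0$. By (R), $P_t(Q\setminus\mathcal I)=0$ for almost every $t$.

Now take $t\in E^+\cap T\cap(x_1,x_2]$. With positive probability $B$ sends a report that defeats some $r\ge t$, and hence defeats $r=t$. Since $S(t)\le0$, (2) gives $\mu_t(\{t\})\ge\min\{1,\beta(0,t)\}>0$. By independence, $P_t(Q\setminus\mathcal I)>0$. Such states therefore form a null set.

*Step 2. $S(0+)=0$.*

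Let $y_0=S(0+)\le0$ and $x_0=\sup\{x:S(x)\ge y_0\}\ge0$. The function $S$ is constant on $(0,x_0)$. By Step 1, almost all of $E^+$ lies above $x_0$. In particular $x_0$ is finite, and hence so is $y_0$. Suppose $y_0<0$.

In a positive state $t\in T$, a report $s\in[y_0,0)$ is a lie, so it is a best reply only if it sometimes wins. If such reports have positive probability, then $t\in E^+$ and $S(t)\ge y_0$, so that $t\le x_0$. These states form a null set. States above $\tau_B$ do not produce such reports, by (D). By (R), in almost every negative state $c$ is elected almost surely when $s\in[y_0,0)$.

Take such a state $t\in T\cap(y_0,0)$. For $y<y_0$ we have $y<S(0)$, and so $R(y)\ge0$. Letting $y\uparrow y_0$ in (3) gives
$$\nu_t([y_0,t])\ge\min\{1,\alpha(0,t)\}>0.$$
Thus some report in $[y_0,t]$ wins for sure, and $B$ never sends a costlier report below $y_0$. It follows that $c$ is elected with probability one and $U_A(t)=0$. Any $r>x_0$ would win for sure, because $S(r)<y_0$. Hence $\alpha(x_0,t)\ge1$.

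The state $t$ can be taken arbitrarily close to $0$, and $\alpha$ is weakly decreasing in the state. So $\alpha(x_0,\cdot)\ge1$ in every negative state of $T$. Together with (D), this shows that reports $r>x_0$ have probability zero in almost every negative state. By (R) and (D), $i$ is elected in almost every state above $x_0$. Then $E^+$ is null, a contradiction.

*Step 3. The boundary near the origin.*

By Step 2, $\beta(S(t),t)<1$ for all small $t>0$. Every such $t$ belongs to $E^+$. Otherwise $B$ would lose for sure, tell the truth, and earn zero. Since $(t,t)\in\mathcal I$, outlet $A$ would also tell the truth, whereas (2) gives $\mu_t(\{t\})=\beta(S(t),t)<1$.

By Step 1, $S$ is therefore strictly decreasing on some interval $(0,\delta)$. On that interval $S(x)<0$ and $R(S(x))=x$. Consequently $R(0-)=0$ and $R(0)\le0$. Also $S(t)\ge S(0+)=0$ for $t\le0$, so $(t,t)\notin\mathcal I$ for $t<0$. The reflected game thus satisfies the hypotheses used in Step 1 and in the previous paragraph. This gives $R(y)>0$ and $S(R(y))=y$ for all $y<0$ close to zero.

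Call $(x,y)$ a *boundary pair* if

- $y<0<x$, $y=S(x)$ and $x=R(y)$;
- $[y,x]\subset T$;
- $\alpha(x,t)<1/2$ and $\beta(y,t)<1/2$ for all $t\in[y,x]$.

Every sufficiently small $x>0$ belongs to a boundary pair, and so does every $y<0$ sufficiently close to zero. Either coordinate tends to zero with the other.

For a boundary pair and $t\in(y,x)$, I claim that
$$U_B(t)+\beta(y,t)<1\quad\text{and}\quad U_A(t)+\alpha(x,t)<1.\tag{4}$$
At least one inequality holds, since $\min\{U_A,U_B\}\le1/2$. By Lemma A.3, the two inequalities say that $\mu_t(r>x)>0$ and $\nu_t(s<y)>0$, respectively. If $\nu_t(s<y)=0$, then every $r>x$ wins for sure. None of these reports is a best reply, since a slightly lower one is cheaper, and so $\mu_t(r>x)=0$. The converse is symmetric. The two inequalities are thus equivalent, which proves (4).

*Step 4. Two conditions for the voter's optimality.*

Take boundary pairs $(x,y)$ and $(x',y')$ with $x<x'$, so that $y'<y$. The rectangle $Q=(0,x]\times[y',y)$ is disjoint from $\mathcal I$.

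For $t>x$ and for $t<\tau_A$, (D) gives $P_t(Q)=0$. For $t\in T$ with $t\le y$, we have $\beta(S(x),t)=\beta(S(0),t)=0$, so (2) gives $P_t(Q)=0$. For $t\in(y,x)$, Lemma A.3 and (4) give
$$\mu_t((0,x])=\beta(y,t)+U_B(t)\mathbf 1\{t>0\},\qquad \nu_t([y',y))=\alpha(x',t)-\alpha(x,t).$$
Apply (V) to $Q$ and drop the term in $U_B$, which is nonnegative. With
$$w(t)=\frac{|t|f(t)}{\xi_A(t-\tau_A)\,\xi_B(t-\tau_B)},\qquad D_A(t)=C_A(x'-t)-C_A(x-t),$$
the result is
$$\int_0^x w(t)\,C_B(t-y)\,D_A(t)\,dt\le\int_y^0 w(t)\,C_B(t-y)\,D_A(t)\,dt.\tag{5}$$
The reflected argument applies to $(x,x']\times[y,0)\subseteq\mathcal I$. With $D_B(t)=C_B(t-y')-C_B(t-y)$, it gives
$$\int_y^0 w(t)\,C_A(x-t)\,D_B(t)\,dt\le\int_0^x w(t)\,C_A(x-t)\,D_B(t)\,dt.\tag{6}$$

*Step 5. The two conditions are incompatible.*

The outer pair $(x',y')$ may be chosen separately in (5) and (6). Monotone functions are differentiable almost everywhere. So by Step 3, we can fix the outer pair in (5) with $C_A$ differentiable at $x'$, and the outer pair in (6) with $C_B$ differentiable at $-y'$.

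Let $x\downarrow0$, with $y=S(x)$, and set
$$\ell=x-y,\qquad M^+=\int_0^xw(t)\,dt,\qquad M^-=\int_y^0w(t)\,dt.$$
All implied constants below are independent of $x$.

On $(y,x)$ we have $C_A(x'-t)=C_A(x')+O(\ell)$, and $-C_A(x-t)$ is increasing in $t$. Moreover $D_A(0)\to C_A(x')>0$. Hence $D_A(t)\ge(1-O(\ell))D_A(0)$ for $t>0$, and $D_A(t)\le(1+O(\ell))D_A(0)$ for $t<0$. Since $C_B(t-y)$ is increasing in $t$, (5) yields
$$M^+\le(1+O(\ell))\,M^-.\tag{7}$$
In the same way, $D_B(t)\ge(1-O(\ell))D_B(0)$ for $t<0$, and $D_B(t)\le(1+O(\ell))D_B(0)$ for $t>0$. So (6) yields
$$C_A(x)\,M^-\le(1+O(\ell))\int_0^xw(t)\,C_A(x-t)\,dt.\tag{8}$$

The ratio $w(t)/|t|$ has a finite positive limit at $0$. This has two consequences. First, (8) implies $M^-=O(M^+)$, so $|y|=O(x)$ and $\ell=O(x)$. Second, the share of $M^+$ carried by $(x/2,x)$ tends to $3/4$. For small $x$, the integral in (8) is therefore at most $\tfrac12M^+\,[C_A(x)+C_A(x/2)]$.

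Combining this bound with (7) and (8), there is a constant $K$ such that
$$C_A(x/2)\ge(1-Kx)\,C_A(x)\quad\text{for all small }x>0.$$
Fix a small $x$ with $2Kx<1$ and iterate. For every $n$,
$$C_A(2^{-n}x)\ge C_A(x)\prod_{m=0}^{n-1}(1-2^{-m}Kx)\ge(1-2Kx)\,C_A(x)>0.$$
This contradicts $C_A(0+)=0$. ∎

### A.2 The Policy-making Stage

**Proof of Theorem 2.** Let $F$ be the distribution function of $\theta$. By (1) and Theorem 1, after any $q$ the challenger wins with probability
$$F\big(\gamma(\varphi_v-q_i)^2-\gamma(\varphi_v-q_c)^2\big).$$
Proposing $\varphi_v$ is always optimal for the challenger, and it is optimal for the incumbent against that strategy. With Lemma A.1, this gives existence under either timing.

By proposing $\varphi_v$, the incumbent holds the challenger's winning probability to at most $F(0)$. Since $F$ is strictly increasing near $0$, a challenger who always proposes $\varphi_v$ obtains more than $F(0)$ unless $q_i=\varphi_v$ almost surely. So $q_i=\varphi_v$ in every equilibrium, and the unique best reply is $q_c=\varphi_v$. Then $\tau_v(q)=0$, and Theorem 1 gives welfare $\hat W$. ∎

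### A.3 Market Structure

Use the uniform-quadratic specification, set $\varphi_v=0$, and write $\kappa_j=k_j/\xi_j$. A market that is not an opposed duopoly either is a monopoly or has two outlets on the same side of the voter. After relabeling, and reversing the policy axis if needed, either $N=1$ and $\varphi_1>0$, or $\varphi_1,\varphi_2>0$.

**Lemma A.4.** *There is a constant $\eta_0>0$ with the following property. If $z>0$ and $\eta=\gamma dz\max_j\sqrt{\kappa_j}\le\eta_0$, then there is $G\in[1.7\gamma dz,\,2\gamma dz]$ such that every subgame with $q_c-q_i=z$ and $|\tau_v(q)|\le\phi-2\gamma dz$ has an equilibrium in which the challenger wins with probability*
$$\frac12+\frac{\tau_v(q)+G}{2\phi}.$$

*Proof.* In this proof let $t=\tau_v(q)-\theta$, and transform reports in the same way, so that high values favor the challenger. Call outlet $j$ a *supporter* if $\varphi_j>0$ and an *opponent* otherwise. By (1), supporters prefer $c$ when $t\ge-2\gamma dz$, and opponents prefer $i$ when $t<2\gamma dz$. All states with $|t|\le2\gamma dz$ are in the support. Beliefs off the path are chosen to support the stated ballots.

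*One outlet.* Use the pooling equilibrium of Vaccari (2021). With $\epsilon=2\gamma dz$, the outlet reports $\epsilon$ on $[-\epsilon,\epsilon]$ and the truth elsewhere, and $c$ wins if and only if the report is at least $\epsilon$. Pooling is optimal when $4\kappa_1\epsilon^2\le1$, and below $-\epsilon$ the outlet prefers $i$. The voter is indifferent at the pooling report. Thus $G=\epsilon$.

*Several outlets.* Let $\epsilon=1.9\gamma dz$. For $j=1,2$, let $H_j=(10\kappa_j)^{-1/2}$ and
$$\lambda_j(t)=\kappa_j\big[(H_j-t)^2-(\epsilon-t)^2\big].$$
For small $\eta$ we have $H_j>\epsilon$, so $\lambda_j$ is strictly decreasing. Also $\lambda_j=\frac1{10}+O(\eta)$ uniformly on $[-\epsilon,\epsilon]$, with an absolute implied constant. Since $\lambda_1\lambda_2$ is positive and strictly decreasing there, some $e\in(0,\epsilon)$ satisfies
$$\int_{-e}^{\epsilon}t\,\lambda_1(t)\lambda_2(t)\,dt=0,\tag{9}$$
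and $e/\epsilon=1+O(\eta)$. Let $J=(-e,\epsilon]$.

The voter elects $c$ if and only if every supporter reports at least $\epsilon$ and at least one of the following holds:

- (a) $r_1>\epsilon$ and $r_2>\epsilon$;
- (b) $r_1\ge H_1$ or $r_2\ge H_2$;
- (c) some opponent reports more than $-\epsilon$.

This rule is monotone. Outside $J$, all outlets tell the truth. In a state $t\in J$:

- outlet 1 reports $\epsilon$ with probability $\lambda_2(t)$, and $H_1$ otherwise;
- outlet 2 reports $\epsilon$ with probability $\lambda_1(t)$, and $H_2$ otherwise;
- all other supporters report $\epsilon$, and all opponents report $-\epsilon$.

Consider the outlets' incentives outside $J$. If $t\le-e$, outlets 1 and 2 both report less than $\epsilon$, so no single outlet can change the ballot. If $t>\epsilon$, the challenger wins by (a). Supporters want this outcome, and opponents cannot change it.

Now let $t\in J$, and measure payoffs per unit of stake. Outlet 1 loses with any report below $\epsilon$. It wins with probability $1-\lambda_1$ with a report in $[\epsilon,H_1)$, and for sure with a report of at least $H_1$. The cheapest reports in the last two ranges are $\epsilon$ and $H_1$. They give the same payoff, by the definition of $\lambda_1$, and this payoff is $\frac9{10}+O(\eta)>0$. Outlet 2 is symmetric.

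Any other supporter wins with probability $1-\lambda_1\lambda_2$ if it reports at least $\epsilon$, and loses otherwise. An opponent wins with probability $\lambda_1\lambda_2=\frac1{100}+O(\eta)$ if it reports at most $-\epsilon$, and loses otherwise. The prescribed reports are the cheapest in these ranges and cost $O(\eta^2)$, so they are optimal for small $\eta$.

The voter's ballot is correct after the truthful profiles sent outside $J$. After the profile from $J$ with $r_1=r_2=\epsilon$, she elects $i$ and is indifferent by (9). The likelihood of each other profile from $J$ is $\lambda_1\lambda_2$ times a positive increasing function of $t$. By (9), her posterior mean of $t$ is then nonnegative, so electing $c$ is optimal.

Relative to full information, the challenger gains probability $G/(2\phi)$, where
$$G=e-\int_J\lambda_1\lambda_2\,dt=(0.98+O(\eta))\,\epsilon.$$
For small $\eta$ this lies in $[0.9\epsilon,\epsilon]\subset[1.7\gamma dz,2\gamma dz]$. ∎

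**Proof of Theorem 3.** Theorem 2 covers the opposed duopoly. In any other market, choose $z\in(0,3d/2]$ small enough for Lemma A.4. Then $G\ge1.7\gamma dz>\gamma z^2$, so
$$x^*=\sqrt{G/\gamma}-z>0.$$
Use the equilibrium of Lemma A.4 when $|q_i|\le x^*$ and $q_c=q_i+z$, and an efficient equilibrium after all other proposals. The lemma applies because, in the first case,
$$|\tau_v(q)|\le\gamma z(2x^*+z)<G\le2\gamma dz,\qquad 4\gamma dz\le6\gamma d^2\le\phi.$$

Write the challenger's winning probability as $\frac12+V/(2\phi)$. A reply that leads to an efficient equilibrium gives $V\le\gamma q_i^2$. If $|q_i|\le x^*$, the reply $q_i+z$ gives
$$V=G-\gamma z^2-2\gamma zq_i=\gamma(x^*)^2+2\gamma z(x^*-q_i)\ge\gamma(x^*)^2,$$
so it is optimal. If $|q_i|>x^*$, the reply $0$ is optimal and gives $V=\min\{\phi,\gamma q_i^2\}>\gamma(x^*)^2$.

With these replies, the incumbent minimizes $V$ at $q_i=x^*$. The challenger proposes $q_c=\sqrt{G/\gamma}$ and wins with probability above one half. Neither proposal equals $\varphi_v$. The voter's expected payoff from quality is at most $\hat W$, so her welfare is at most
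$$\hat W-\tfrac12\gamma q_c^2=\hat W-G/2<\hat W.$$
If $\max_j\kappa_j$ is small enough, we may take $z=3d/2$. Then $G/2\ge1.275\gamma d^2>\gamma d^2$. ∎

## B Supplementary Appendix: Random Ballots

**Proof of Proposition 1.** Use the notation of Appendix A.1, and suppose that $\{0<p<1\}$ has empty interior. Property (D) still holds. As before, $s\ge0$ reveals a positive state and $r\le0$ a negative one. So the ballot is deterministic and correct almost surely in states outside $T$.

Call $(r,s)$ a *tie* if $0<p(r,s)<1$. Define
$$\mathcal I=\{(r,s):p(r,s)>0,\ \text{and } p(r',s)=1\text{ for all }r'>r\}.$$
This Borel set is closed under raising either report, and $\mathbf 1_{\mathcal I}=p$ except at ties. If a tie $(r,s)$ is not in $\mathcal I$, then $p(r',s)<1$ for some $r'>r$. In that case $p(r,s')=0$ for all $s'<s$, since otherwise the whole rectangle $[r,r']\times[s',s]$ would consist of ties. Therefore, for all $(r,s)$ and $\epsilon>0$,
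$$p(r,s-\epsilon)\le\mathbf 1_{\mathcal I}(r,s)\le p(r+\epsilon,s).\tag{10}$$

Fix $t\in T$. By raising all its reports by $\epsilon$, outlet $A$ wins every tie in $\mathcal I$ at an extra cost that vanishes with $\epsilon$. Outlet $B$ can win all other ties in the same way. Hence ties have probability zero, and replacing $p$ by $\mathbf 1_{\mathcal I}$ leaves both outlets' payoffs unchanged. By (10) and the continuity of costs, the replacement creates no profitable deviation.

Since $p=\mathbf 1_{\mathcal I}$ almost surely, (V) holds for $\mathcal I$. These are all the properties used in the proof of Theorem 1, so the equilibrium is efficient. Theorem 2 follows as before.

For the last claim, take the uniform-quadratic specification with $k_A/\xi_A=k_B/\xi_B=\kappa$, and a subgame with $0\in T$. Let $h=(8\kappa)^{-1/2}$, with $\kappa$ large enough that $[-h,h]\subset T$. Let
$$p(r,s)=\tfrac12\mathbf 1\{r\ge h\}+\tfrac12\mathbf 1\{s>-h\}.$$
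The outlets report $(h,-h)$ when $|t|\le h$, and the truth otherwise. Each outlet controls half of the winning probability, and $\kappa(2h)^2=1/2$, so these reports are optimal. The voter is correct when $|t|>h$ and indifferent after $(h,-h)$, and beliefs off the path can be chosen to support $p$. She errs with probability one half in every state with $0<|t|\le h$. ∎
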